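# Minimax Unique Entity Estimation from Sampled Links in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unique entity estimation asks how many distinct entities lie behind $M$ records when only a sample of the links between duplicates has been found. The estimator of Chen, Shrivastava and Steorts is unbiased if entities are cliques, links are sampled independently with one known probability, and large cliques never break. We determine the best possible accuracy without these assumptions. The linkage graph is arbitrary. Correctly labelled links arrive in time-stamped batches, according to independent Poisson processes with unknown rates, as they do under hashing with a Poisson number of tables. We assume that each entity is connected by links that are found with probability at least $p$, and that one batch can cause at most $B\le M/2$ merges, where $p$ and $B$ are known. Among estimators based on the reported links, the minimax mean absolute error is, up to universal constants,
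$$\frac{(1-p)M}{1+p\log_+\{(1-p)M/B\}}.$$
An explicit near-linear time estimator attains this rate. For $B=1$, the lower bound holds even if all links have the same known probability. We also show that the number of components after $T\ge2$ times as much sampling can be predicted within $o(M)$ exactly when $T=o(\log(M/B))$. Finally, for independent links with known probability above one half, we give unbiased estimators of the numbers of small entities, and confidence intervals that are valid for every graph.

## 1. Introduction

Casualty lists, voter files and product catalogues often describe one entity several times. Comparing all pairs of records is too expensive, so in practice only a set of candidate pairs is examined. Some true links are then missed, and counting the resulting clusters overstates the number of entities.

Chen, Shrivastava and Steorts (2018), henceforth CSS, proposed to correct this count statistically. They generate candidates by locality sensitive hashing (LSH), regard the discovered links as a random sample of the edges of a graph, and estimate its number of connected components. They ask for three things:

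1. a cost far below quadratic;
2. provable statistical accuracy;
3. no strong model of how duplicates arise.

Their analysis obtains the second at some expense to the third. This paper determines the accuracy that remains possible when entities have arbitrary shapes and the sampling probabilities are unknown, unequal and dependent.

### 1.1 Related Work for Unique Entity Estimation

Goodman (1949) and Frank (1978) gave unbiased estimators from a sample of *vertices*, for unions of cliques and, in Frank's case, for forests. The closest minimax theory is that of Klusowski and Wu (2020), also for vertex sampling. They give optimal rates for chordal graphs of bounded clique number. They also show that vertices of high degree can force an error of order $M$, and long cycles an error of order $M/\log M$. Khetan, Shah and Oh (2018) treat vertex samples from graphs with a known spectral gap. We know of no earlier minimax result for link sampling in unrestricted graphs, even with independent links and a known probability.

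Other algorithms allow arbitrary graphs but have more access to them. Chazelle, Rubinfeld and Trevisan (2005) explore the true graph adaptively. Peng and Sohler (2018) and Chiplunkar et al. (2022) read all its edges in random order, and the latter allow correlated batches.

Our problem is also related to predicting unseen species (Good and Toulmin, 1956; Efron and Thisted, 1976). Orlitsky, Suresh and Wu (2016) showed that a sample can be extrapolated by a logarithmic factor and no further. There each species contributes separately, whereas the effect of a link depends on the other links.

We borrow several tools. Analytic continuation was used for related estimation problems by Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). Comparing cluster probabilities at complex and real parameters is classical in percolation (Kesten, 1981). Encoding a parity as one cycle versus two appears in Verbin and Yu (2011) and Chiplunkar et al. (2022). Our products of signed measures are in the spirit of the direct product arguments of Sherstov (2012).

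### 1.2 The Syrian Conflict

CSS analyse 354,996 records of deaths in Syria. Their sampler recovers about 83% of hand-labelled matching pairs, and they report $191{,}874\pm1{,}772$ documented victims. They also display three records of one victim, in which one pair is similar and another is very different. LSH finds such pairs with very different probabilities. As seen by the sampler, an entity may therefore be a chain of variants and not a clique. This observation motivates our model. We do not reanalyse these data, which are not public.

### 1.3 Challenges and Proposed Solutions

Three difficulties arise together. An unbounded number of graph shapes can produce the same observed fragment. The probabilities needed for inverse weighting are unknown. And links found by one hash table are dependent.

We address all three by studying how the count changes with the amount of sampling. Each merge is given a cost, and components of large total cost are discarded. The expected count of the remaining components is an analytic function, with a bound that does not depend on the shapes or on the sampling rates. It can therefore be extrapolated with universal weights.

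**Our Contributions:** Under the two conditions of Section 2, Theorem 1 gives the minimax error, up to universal constants, for every $M$, $p$ and $B\le M/2$. The upper bound also covers any bounded total over entities, such as the number of victims appearing on a given combination of lists. Theorem 2 extends the logarithmic prediction horizon from species to connected components. Theorem 3 recovers unbiasedness for small entities and yields confidence intervals, when links are independent with known probability $p>1/2$.

Section 2 describes the samplers, Section 3 gives the estimator and the theorems, and Section 4 discusses their scope. Proofs are in the appendices.

## 2. Locality Sensitive Hashing as a Batch Sampler

### 2.1 Batch Samplers

Let $G^*=(V,E)$ be any simple graph on $M$ records. Its edges are *links* and its connected components are *entities*. A *batch* is a nonempty set $b\subseteq E$. Its *rank* is the number of edges in a spanning forest of $(V,b)$, which bounds the number of merges it can cause.

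**Definition 1.** In a *batch sampler*, each batch $b$ arrives according to a Poisson process of unknown rate $\lambda_b\ge0$, independently over $b$. The rate of a link $e$ is $\sum_{b\ni e}\lambda_b$. The data are $V$ and the batches that arrive in an observation interval, with their arrival times.

Given $0<p<1$, put $q=1-p$ and $\tau=\log(1/q)$. We scale time so that the observation interval is $[0,\tau]$. A link is then reported with probability at least $p$ exactly when its rate is at least 1.

**Definition 2.** The class $\mathcal C(M,p,B)$ consists of all graphs on $M$ records, together with batch samplers, such that

- **(A1)** every entity is connected by links of rate at least 1;
- **(A2)** every batch of positive rate has rank at most $B$.

Links not needed for (A1) may have any rate, including zero. The case $B=1$ is that of independent links. If in addition all rates equal 1, each link is reported independently with probability $p$. We call this the *uniform model*. In that model, arrival times can be simulated from the set of reported links, so they carry no further information.

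### 2.2 Minhashing

A minhash table with $K$ hashes puts two records of Jaccard similarity $\mathcal J$ in the same bucket with probability $\mathcal J^K$ (Broder, 1997). Cover the records by blocks, which may overlap. In each block, build a Poisson($L$) number of independent tables and give each table a uniform time stamp. The matching pairs that collide in a table form its batch.

By Poisson thinning, this is exactly a batch sampler, whatever the dependence within a table. Condition (A2) holds with $B$ equal to the largest block size. Condition (A1) holds with $p=1-\exp(-L\mathcal J_0^K)$ if each entity is connected by within-block links of similarity at least $\mathcal J_0$. Independent runs of any other randomized blocking rule also give a batch sampler.

Small blocks can be arranged without losing pairs. Split the records into $g$ nearly equal groups. Use separate tables for each pair of groups, including a group with itself, and keep only the record pairs between those groups. Every record pair is treated once, so the expected number of labels is unchanged. The hashing cost grows by a factor $g$, and $B\le2\lceil M/g\rceil$.

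## 3. Unique Entity Estimation

### 3.1 Notation

Let $n$ be the number of entities and $G'$ the graph of reported links. Fix a function $\varphi$ on sets of records with $|\varphi|\le1$, and put
$$\Phi=\sum_{\text{entities }A}\varphi(A).$$
The choice $\varphi\equiv1$ gives $\Phi=n$. The *excess* of a spanning subgraph of $G^*$ is its number of components minus $n$. We write $\log_+x=\max(\log x,0)$. The letters $c$ and $C$ denote positive universal constants.

### 3.2 Illustrative Example

The estimator of CSS gives weight 1 to an observed singleton. It gives weight $\{1-6p(1-p)^2\}/\{p^2(3-2p)\}$ to an observed component of size three, where $p$ is the recall on matching pairs. At $p=2/3$ this weight is $3/4$.

Suppose every entity has three records. If two of its three links are always found and the third never is, the recall is $2/3$ and the estimate is $3n/4$. If instead all three links are found together with probability $2/3$, and none is found otherwise, the recall is the same and the expected estimate is $3n/2$. Unequal probabilities and dependence can thus each cause a bias of order $M$.

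### 3.3 Proposed Unique Entity Estimator

Set
$$\theta=\min(\tau,1),\quad t_0=\tau-\theta,\quad Q=\frac{qM}{B},\quad m=\Big\lfloor\frac{\log_+Q}{13}\Big\rfloor,\quad a=\frac\theta4,\quad s=am.$$
If $s<1$, let $\widehat\Phi$ be the sum of $\varphi$ over the components of $G'$. Otherwise put
$$R=\lceil s^{1/3}\rceil,\qquad W=R^2,\qquad w_j=a(1+j/m)\quad(1\le j\le m).$$

Call the components of the graph reported by time $t_0$ *nodes*. Let $N_0$ be the sum of $\varphi$ over the nodes, and let $D$ be the excess at time $t_0$. The estimator does not use $D$.

For $w>0$, lay out $R$ consecutive windows starting at $t_0$, with lengths
$$t_r(w)=\frac{w}{w+r^2},\qquad r=1,\dots,R.$$
Add the links that arrive in these windows, one window after another. Charge $r^4$ for each merge of two components in window $r$. The *cost* of a final component is the sum of the charges incurred inside it. This does not depend on the order of arrivals within a window. Define
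$$N(w)=\sum_{\text{final components }A\text{ of cost}\le s}\varphi(A).$$

We can compute each $N(w_j)$ from the data, because $\sum_rt_r(w_j)\le2a\pi^2/6<\theta$. We would like to know $N(W)$, in which every window has length at least $1/2$. To extrapolate to it, let
$$H(z)=\prod_{j=1}^m\frac{z-w_j}{z+w_j},\qquad \alpha_j=\frac{2W\,H(W)}{(W^2-w_j^2)H'(w_j)},\qquad \omega_j=\alpha_j\Big(\frac{1+1/W}{1+1/w_j}\Big)^s.$$
Our estimator is
$$\widehat\Phi=N_0+\sum_{j=1}^m\omega_j\{N(w_j)-N_0\}.\tag{1}$$

### 3.4 Optimality Properties

**Theorem 1.** *Let $M\ge2$ and $0<p<1$, and let $B$ be an integer with $1\le B\le M/2$. Put*
$$\psi(M,p,B)=\frac{qM}{1+p\log_+(qM/B)}.$$

*(i) For every member of $\mathcal C(M,p,B)$ and every $\varphi$ with $|\varphi|\le1$, we have $\mathbb E|\widehat\Phi-\Phi|\le C\psi(M,p,B)$.*

*(ii) Every estimator $\hat n$ based on the data of Definition 1 satisfies*
$$\sup_{\mathcal C(M,p,B)}\mathbb E|\hat n-n|\ge c\,\psi(M,p,B).$$
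*For $B=1$, this holds with the supremum restricted to the uniform model.*

The numerator $qM$ is the order of the worst-case error of the uncorrected count. The denominator is thus the largest factor that any correction can gain. Three consequences follow.

- For fixed $p$ and $B\le M^{1-\delta}$ with fixed $\delta>0$, the optimal error has order $M/\log M$. No bound on degrees is needed, in contrast to vertex sampling.
- For $p\le1/2$, error $o(M)$ is attainable if and only if $p\log(M/B)\to\infty$.
- For independent links, knowing that all probabilities equal $p$ improves the minimax error by at most a constant factor.

Part (i) rests on four lemmas. In the first three, $s\ge1$, and $\mathbb E_0$ and $\mathbb V_0$ denote the mean and variance given the arrivals up to $t_0$.

**Lemma 1.** *For every $w>0$, $\mathbb V_0[N(w)]\le9BD$.*

**Lemma 2.** *The function $F(w)=\mathbb E_0N(w)-N_0$ extends analytically to $\operatorname{Re}w>0$, where $|F(w)|\le4D|1+1/w|^s$.*

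**Lemma 3.** *$|\mathbb E_0N(W)-\Phi|\le CD/s$.*

**Lemma 4.** *Let $a>0$, $m\ge1$ and $W\ge4a$, and define $w_j$ and $\alpha_j$ as above. Then $\sum_j|\alpha_j|\le22^m/3$. If $f$ is analytic with $|f|\le1$ on $\operatorname{Re}z>0$, then*
$$\Big|f(W)-\sum_j\alpha_jf(w_j)\Big|\le e^{-2am/W}.$$

### 3.5 Predicting the Effect of More Hash Tables

Some condition like (A1) is needed to estimate $n$, since links of negligible rate are invisible. Without it, one can still ask what further sampling would find. Scale the observation interval to $[0,1]$, and let $n(T)$ be the number of components of the graph reported by time $T$.

**Theorem 2.** *Assume only (A2), with $1\le B\le M/2$, and let $T\ge2$. There is a predictor $\tilde n$ such that, for every graph and every such sampler,*
$$\mathbb E|\tilde n-n(T)|\le\frac{CM}{1+T^{-1}\log(M/B)}.$$
*A worst-case error of $o(M)$ is attainable if and only if $T=o(\log(M/B))$.*

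### 3.6 Unbiasedness and Standard Errors

Consider the uniform model with known $p>1/2$, and put $\gamma=2p-1$. Independently colour each reported link red with probability $q/p$, and green otherwise. Fix an order on all pairs of records. Call a link *active* if its endpoints are not joined by a path of earlier green links.

For a component $A$ of the green graph, let $\operatorname{red}(A)$ be the number of active red links with at least one endpoint in $A$. For an integer $k\ge1$, define
$$U_k(\varphi)=\sum_{\text{green components }A,\ |A|\le k}(-1)^{\operatorname{red}(A)}\gamma^{1-|A|}\varphi(A).$$

**Theorem 3.** *In the uniform model with $p>1/2$, for every graph $G^*$ and every $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\,U_k(\varphi)=\sum_{\text{entities }A,\ |A|\le k}\varphi(A),\qquad \mathbb V[U_k(\varphi)]\le\frac{18q(M-n)}{\gamma^{2k-1}}.$$
*Let $0<\delta<1$, $z=\{36qM/(\delta\gamma^{2k-1})\}^{1/2}$ and $\varphi_k(A)=\max\{1-|A|/(k+1),0\}$. With probability at least $1-\delta$,*
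$$U_k(1)-z\ \le\ n\ \le\ U_k(\varphi_k)+\frac M{k+1}+z.$$
*The expected difference of the endpoints is $2z+M_{>k}/(k+1)$, where $M_{>k}$ is the number of records in entities with more than $k$ records.*

For fixed $k$, $p$ and $\delta$, this difference is $O(\sqrt M)$ when $M_{>k}=O(\sqrt M)$. Coverage holds for every graph. The alternating signs go back to Goodman (1949), and the threshold $1/2$ also appears in set size estimation (Murai et al., 2013).

### 3.7 Putting it all Together

**Algorithm 1.**

1. Run the sampler and label the candidate pairs. Record the times at which each match is reported.
2. If $s<1$, return the sum of $\varphi$ over the components of $G'$.
3. Form the nodes at time $t_0$ and compute $N_0$.
4. For each $j\le m$, compute $N(w_j)$ by one union–find pass that stores a cost with each component.
5. Return (1).

There are $O(\log M)$ passes. If $S$ links are reported, counted with multiplicity and listed in time order, then steps 2–5 take $O((M+S)\log^2M)$ arithmetic operations for $\varphi\equiv1$. No additional labels are needed.

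## 4. Discussion

Entities can be counted from sampled links without knowing their shapes or the law of the sampler, given bounds on recall and on batch rank. The worst-case gain over the uncorrected count is at most logarithmic. In particular, at fixed $p$, a guarantee of order $\sqrt M$ must rely on structure in the graph. In the uniform model with $p>1/2$, Theorem 3 lets the data supply evidence of one such structure, namely that large entities are rare.

Theorem 1 concerns rates, and its constants are poor. At the size of the Syrian data our tuning gives $s<1$, so Algorithm 1 returns the uncorrected count. Only Theorem 3 has constants suited to that scale. All three theorems assume correct labels. The lower bounds apply to estimators that see only the reported links, and do not restrict methods that use record contents, rejected pairs or further adaptive queries.

## Appendix A. Unique Entity Estimation Proofs

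We use the following form of the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Z$ is a bounded function of finitely many independent variables, and $Z_i$ is any bounded function of all but the $i$th, then $\mathbb V[Z]\le\sum_i\mathbb E(Z-Z_i)^2$.

In A.1–A.3 we condition on the arrivals up to $t_0$. Let $X_{r,b}$ indicate that batch $b$ arrives in window $r$. These finitely many variables are independent, satisfy $\Pr(X_{r,b}=0)=e^{-\lambda_bt_r}$, and determine $N(w)$. We process them in increasing order of $r$, with a fixed order on batches within each window.

### A.1 Variance: Proof of Lemma 1

Suppose $X_{r,b}=1$. Let $\mu_{r,b}(A)$ be the number of merges that this batch makes inside a final component $A$, and let $\mu_{r,b}=\sum_A\mu_{r,b}(A)$.

Now reset $X_{r,b}$ to zero. If $\mu_{r,b}(A)=0$, then $A$ and its cost are unchanged. Otherwise the tree of merges of $A$ loses $\mu_{r,b}(A)$ edges, so $A$ is replaced by at most $\mu_{r,b}(A)+1$ components. Its contribution then changes by at most $\mu_{r,b}(A)+2\le3\mu_{r,b}(A)$.

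Hence $N(w)$ changes by at most $3\mu_{r,b}$. We have $\mu_{r,b}\le B$ and $\sum_{r,b}\mu_{r,b}\le D$, so the squared changes sum to at most $9BD$. The Efron–Stein inequality finishes the proof. ∎

This argument holds for any window lengths and any cost limit, including $s=\infty$.

### A.2 Analytic Continuation: Proof of Lemma 2

A node that is a whole entity contributes equally to $N(w)$ and $N_0$. There are at most $2D$ other nodes, since an entity made of $i\ge2$ nodes contributes $i-1\ge i/2$ to the excess. Call these nodes incomplete.

Fix a nonempty union $A$ of incomplete nodes. The following procedure decides whether $A$ is a final component of cost at most $s$. It maintains a partition of $A$, initially into nodes, and visits the pairs $(r,b)$ in order.

- If $b$ contains a link leaving $A$, read $X_{r,b}$ and reject if it equals 1.
- Otherwise, if $b$ contains a link joining two current parts of $A$, read $X_{r,b}$. If it equals 1, perform and charge the merges inside $A$.
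- Otherwise, do not read $X_{r,b}$.

At the end, accept if $A$ is a single part of cost at most $s$.

The accepting transcripts are disjoint events, and their list does not depend on the window lengths. Each 1 in an accepting transcript causes at least one merge. Therefore
$$\sum_{(r,b)\text{ read as }1}r^4\le s.\tag{2}$$
The probability of a transcript is
$$P(t_1,\dots,t_R)=\prod_{(r,b)\text{ read as }1}(1-e^{-\lambda_bt_r})\prod_{(r,b)\text{ read as }0}e^{-\lambda_bt_r}.$$
Substituting $t_r=t_r(w)$ gives an analytic function on $\operatorname{Re}w>0$. Summing over transcripts and over $A$, with weights $\varphi(A)$, gives the extension of $F$.

For $\operatorname{Re}t>0$ and $\lambda\ge0$, we have $|e^{-\lambda t}|=e^{-\lambda\operatorname{Re}t}$ and
$$|1-e^{-\lambda t}|=\Big|t\int_0^\lambda e^{-xt}\,dx\Big|\le\frac{|t|}{\operatorname{Re}t}\,(1-e^{-\lambda\operatorname{Re}t}).$$
Put $u=1/w$, so that $\operatorname{Re}u>0$ and $t_r=1/(1+r^2u)$. Then $\operatorname{Re}t_r>0$ and
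$$\frac{|t_r|}{\operatorname{Re}t_r}=\frac{|1+r^2u|}{1+r^2\operatorname{Re}u}\le|1+r^2u|\le|1+u|^{r^4}.$$
The last step follows from Bernoulli's inequality, since
$$|1+r^2u|^2\le1+r^4(2\operatorname{Re}u+|u|^2)\le|1+u|^{2r^4}.$$
By (2), every accepting transcript satisfies
$$|P(t_1,\dots,t_R)|\le|1+u|^s\,P(\operatorname{Re}t_1,\dots,\operatorname{Re}t_R).$$

The last factor is a true probability, for windows of lengths $\operatorname{Re}t_r$. Its sum over all accepting transcripts and all $A$ is at most the expected number of final components made of incomplete nodes, and so is at most $2D$. Incomplete nodes contribute at most $2D$ in absolute value to $N_0$. Since $|1+u|\ge1$, the lemma follows. ∎

### A.3 Expectation: Proof of Lemma 3

By (A1), there are $D$ links of rate at least 1 that join the nodes into the entities. At $w=W$, each window has length at least $1/2$. The expected excess after $r$ windows is therefore at most $De^{-r/2}$.

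The number of merges in window $r$ is at most the excess before that window. So the expected total cost is at most
$$D\sum_{r\ge1}r^4e^{-(r-1)/2}\le CD,$$
and the expected number of final components of cost above $s$ is at most $CD/s$.

An entity that ends as one component is counted exactly if its cost is at most $s$, and otherwise causes an error of at most 1. An entity that ends as $i\ge2$ components causes an error of at most $i+1\le3(i-1)$. Hence
$$|\mathbb E_0N(W)-\Phi|\le CD/s+3De^{-R/2}.$$
Since $R\ge s^{1/3}$, the second term is also at most $CD/s$. ∎

### A.4 Interpolation: Proof of Lemma 4

Consider
$$\frac{2W\,H(W)f(z)}{(z^2-W^2)H(z)}.$$
In the right half-plane, this function has residue $f(W)$ at $W$ and residue $-\alpha_jf(w_j)$ at $w_j$. It has no other poles there, and it is $O(|z|^{-2})$ at infinity. Integrate along $\operatorname{Re}z=\epsilon$, close the contour to the right, and let $\epsilon\downarrow0$. Since $|H|=1$ on the imaginary axis,
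$$\Big|f(W)-\sum_j\alpha_jf(w_j)\Big|\le\frac{H(W)}{2\pi}\int_{-\infty}^\infty\frac{2W\,dy}{y^2+W^2}=H(W).$$
Also $0<H(W)\le\prod_je^{-2w_j/W}\le e^{-2am/W}$. This proves the second claim.

For the first, the bounds $w_i+w_j\le4a$ and $|w_i-w_j|=a|i-j|/m$ give
$$\frac1{|H'(w_j)|}\le\frac{2w_j(4m)^{m-1}}{(j-1)!\,(m-j)!}.$$
Since $w_j\le W/2$, we have $4Ww_j/(W^2-w_j^2)\le8/3$. Summing over $j$,
$$\sum_j|\alpha_j|\le\frac83\cdot\frac{(8m)^{m-1}}{(m-1)!}\le\frac{(8e)^m}3\le\frac{22^m}3.\qquad∎$$

### A.5 Proof of Theorem 1(i)

By (A1), the expected excess at time $t$ is at most $Me^{-t}$. Note also that $p\le\theta$.

Suppose $s<1$. As in A.3, the error is at most three times the excess of $G'$, so its mean is at most $3qM$. Moreover $p\log_+Q\le13\theta(m+1)\le65$. This proves the claim in this case.

Suppose $s\ge1$. Then $W\ge1\ge4a$. By Lemma 2, the function $(1+1/w)^{-s}F(w)$, defined with the principal branch, is analytic and bounded by $4D$ on the right half-plane. Apply Lemma 4 and multiply by $(1+1/W)^s\le e^{s/W}$. Since $am=s$ and $W\le4s^{2/3}$,
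$$\Big|F(W)-\sum_j\omega_jF(w_j)\Big|\le4De^{-s/W}\le4De^{-s^{1/3}/4}\le CD/s.$$
Now write
$$\widehat\Phi-\Phi=\sum_j\omega_j\{N(w_j)-\mathbb E_0N(w_j)\}+\Big\{\sum_j\omega_jF(w_j)-F(W)\Big\}+\{\mathbb E_0N(W)-\Phi\}.$$
Because $|\omega_j|\le|\alpha_j|$, Lemmas 1, 3 and 4 give
$$\mathbb E_0|\widehat\Phi-\Phi|\le22^m\sqrt{BD}+CD/s.$$
We have $\mathbb ED\le Me^{-t_0}\le eqM$ and $22^m\le Q^{1/4}$. By Jensen's inequality,
$$\mathbb E|\widehat\Phi-\Phi|\le CqM\,(Q^{-1/4}+1/s).$$
Finally, $Q^{-1/4}\le C/(1+\log Q)$ and $s\ge\max\{1,\ p\log Q/104\}$. ∎

### A.6 Proof of Theorem 2

Take $\varphi\equiv1$ and $t_0=0$. Use one window of length $t(w)=2Tw/(1+w)$, and charge 1 per merge. Put
$$a=\frac1{4T},\qquad m=\Big\lfloor\frac{\log(M/B)}{13}\Big\rfloor,\qquad s=am,\qquad W=1.$$
If $s<1$, then $\log(M/B)\le65T$, and the prediction $\tilde n=M$ suffices.

Otherwise define $\tilde n$ by (1). It is computable because $t(w_j)\le1$, and it targets time $t(W)=T$. The proofs of Lemmas 1 and 2 did not use (A1). They apply here with $D\le M$, since $|t(w)|/\operatorname{Re}t(w)\le|1+1/w|$. At most $M/s$ components have cost above $s$, so $|N(W)-n(T)|\le M/s$. Lemma 1 with no cost limit gives $\mathbb V[n(T)]\le9BM$. As in A.5,
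$$\mathbb E|\tilde n-n(T)|\le(22^m+3)\sqrt{BM}+4Me^{-s}+M/s.$$
This gives the stated bound.

For the converse we use Theorem 1(ii), proved below. Suppose that $T\ge\delta\log(M/B)$ along a subsequence, with $\delta>0$ fixed. For a constant $x$, take the class $\mathcal C(M,p,B)$ with $\tau=x/T$, and rescale its observation interval to $[0,1]$. On this class, $\mathbb E|n(T)-n|\le e^{-x}M$. Also $q\ge e^{-x/2}$ and $p\log(M/B)\le x/\delta$. Every predictor of $n(T)$ therefore has worst-case error at least
$$M\Big(\frac{ce^{-x/2}}{1+x/\delta}-e^{-x}\Big).$$
For large enough $x$, the bracket is a positive constant. ∎

### A.7 Proof of Theorem 3

Each link is independently green, red or unreported, with probabilities $\gamma$, $q$ and $q$. Given the green graph, the other links are therefore independently red with probability $1/2$. So for a green component $A$, the conditional mean of $(-1)^{\operatorname{red}(A)}$ is 1 if no active non-green link touches $A$, and 0 otherwise.

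We claim that $A$ is a green component touched by no such link exactly when $A$ is an entity whose Kruskal spanning tree, in the fixed order, is entirely green. Every link leaving a green component is active and non-green, so the first condition forces $A$ to be an entity. Within an entity, Kruskal's algorithm makes the same choices on the green links as on all links exactly when it meets no active non-green link, by induction along the order. This proves the claim. The tree is green with probability $\gamma^{|A|-1}$, which gives the formula for the mean.

For the variance, recolour one non-green link green. If the link is inactive, $U_k(\varphi)$ is unchanged. If it is active, at most two terms, those of the components containing its endpoints, are replaced by at most one. The change is then at most $3\gamma^{1-k}$.

We count active links as in the sampling lemma of Karger, Klein and Tarjan (1995). Whether a link is active is independent of its own colour, and the active green links form a forest with at most $M-n$ edges. So the expected number of active non-green links is at most $(2q/\gamma)(M-n)$. The Efron–Stein inequality gives the variance bound.

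Finally, let $n_{\le k}$ be the number of entities with at most $k$ records. Then
$$\mathbb E\,U_k(1)=n_{\le k}\le n\le n_{\le k}+\frac{M_{>k}}{k+1}=\mathbb E\,U_k(\varphi_k)+\frac M{k+1}.$$
By Chebyshev's inequality, each of the two statistics differs from its mean by more than $z$ with probability at most $\delta/2$. ∎

## Appendix B. Proof of the Lower Bound

Sections B.1–B.4 concern the uniform model. Let $\mathcal R$ be its minimax mean absolute error. In every prior we label the records uniformly at random, so that the isomorphism class of $G'$ is a sufficient statistic.

**Lemma 5.** *Suppose two priors give laws of $G'$ at total variation distance at most $1/4$. Suppose that $n\le x$ with probability at least $7/8$ under the first, and $n\ge x+\Delta$ with probability at least $7/8$ under the second. Then $\mathcal R\ge\Delta/8$.*

*Proof.* The test that compares $\hat n$ with $x+\Delta/2$ has error probabilities summing to at least $3/4$. Hence the two probabilities of $|\hat n-n|\ge\Delta/2$ sum to at least $1/2$. The two Bayes risks therefore sum to at least $\Delta/4$. ∎

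### B.1 Few Missing Links

Let $k+1=\min\{\lfloor M/2\rfloor,\lceil1/(2q)\rceil\}$. Compare a random matching with $k$ links to one with $k+1$ links. They produce a uniformly random observed matching of size $k$ with probabilities $p^k$ and $(k+1)qp^k$, respectively. Here $p^k\ge1-kq\ge1/2$ and $(k+1)q\ge\min(qM/3,1/2)$. The two values of $n$ differ by 1, so
$$\mathcal R\ge\min(qM,1)/12.\tag{3}$$

### B.2 Ladders with Long Wires

A *ladder* of length $\ell\ge3$ has $2\ell$ records $u_i,v_i$, indexed by $i\in\mathbb Z/\ell\mathbb Z$, which we call posts. Junction $i$ consists of two paths, called wires, whose interior records are new. A *straight* junction joins $u_i$ to $u_{i+1}$ and $v_i$ to $v_{i+1}$. A *crossed* junction joins $u_i$ to $v_{i+1}$ and $v_i$ to $u_{i+1}$. The ladder has two components if the number of crossed junctions is even, and one if it is odd.

Choose the crossings uniformly subject to a given parity. Give the wires independent lengths, equal to $j\ge1$ with probability $qp^{j-1}$. A ladder then has $2\ell/q$ records on average.

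Read a wire as a word, with 1 for a reported link and 0 for a missed link. A word with $i$ ones and $j$ zeros has probability
$$(q/p)(p^2)^i(pq)^j.\tag{4}$$
So a wire is unbroken with probability $p/(1+p)\le1/2$. A broken word can be written uniquely as $1^x\xi1^y$, where $\xi$ begins and ends with 0. By (4), the variables $x$, $\xi$ and $y$ are independent given that the wire is broken.

A junction with both wires broken thus shows four independent pendant paths and some detached paths. Its law is the same whether it is straight or crossed. Flipping the first such junction changes the parity and preserves the law of the observation. Hence the observed even and odd ladders, including their isolated records, are within total variation distance $(3/4)^\ell$.

Assume that $qM$ exceeds a large constant. Take $\ell=\lceil4\log(qM)\rceil$ and $d=\lfloor qM/(32\ell)\rfloor$. Use $d$ independent ladders, all even under one prior and all odd under the other. By Markov's inequality, they use fewer than $M$ records with probability at least $15/16$. In that case, put the remaining records on one path. Otherwise let $G^*$ have no links.

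The observed ladders determine the number of records used. So $G'$ is obtained from them by the same randomization under both priors, and its two laws are within distance $d(3/4)^\ell\le1/32$. With probability at least $15/16$, the number of entities is $2d+1$ under one prior and $d+1$ under the other. Lemma 5 gives
$$\mathcal R\ge\frac{c\,qM}{\log(qM)}.\tag{5}$$

### B.3 Hiding One Connection

For small $p$ we must gain a further factor $1/p$. The next lemma shows that, after thinning, the difference between one connection and none can be imitated very accurately by a signed measure of small mass.

For signed measures on a countable set, $\|\cdot\|$ denotes the $\ell^1$ norm. Let $\mathsf T_\rho$ be binomial thinning, which sends the point mass $\delta_k$ to $\mathrm{Bin}(k,\rho)$. On vectors of counts, it acts independently on each coordinate.

**Lemma 6.** *There are universal constants $\beta,C_1>0$ and a real sequence $\nu=(\nu_k)_{k\ge0}$ such that $\|\nu\|\le1/32$, $\sum_kk|\nu_k|<\infty$, and*
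$$\|\mathsf T_\rho(\delta_1-\delta_0-\nu)\|\le C_1e^{-\beta/(2\rho)}\qquad(0<\rho\le1).$$

*Proof.* Let
$$\chi(w)=\frac{w^4}{(1+w)^3}e^{-1/w},\qquad h(w)=\chi(w)-w.$$
Each of $\chi,\chi',\chi''$ is $e^{-1/w}$ times a rational function whose only finite pole is $-1$. For $|w|>1$, the function $h$ is analytic in $1/w$, including at $1/w=0$. Since $|e^{-1/w}|\le1$ on $\operatorname{Re}w>0$, it follows that $h,h',h''$ are bounded on that half-plane, say by $C_2$.

For $0<\beta<1$, define $\nu$ by
$$\sum_k\nu_kz^k=\beta h\big((1-z)/\beta\big),\qquad|z|<1.$$
Parseval's identity gives
$$\sum\nu_k^2\le C_2^2\beta^2,\qquad\sum k^2\nu_k^2\le C_2^2,\qquad\sum k^4\nu_k^2<\infty.$$
By Cauchy–Schwarz, $\sum k|\nu_k|<\infty$. Splitting the sum at $k_0=\lceil1/\beta\rceil$ also gives
$$\|\nu\|\le C_2\beta\sqrt{k_0+1}+C_2/\sqrt{k_0}\le3C_2\sqrt\beta.$$
Fix $\beta$ so that this is at most $1/32$.

The generating function of $\delta_1-\delta_0-\nu$ is $-\beta\chi((1-z)/\beta)$. Thinning substitutes $1-\rho+\rho z$ for $z$. The result is $f(z)=-\beta\chi(w)$ with $w=\rho(1-z)/\beta$. For $|z|<1$ we have $|w|\le2/\beta$ and $\operatorname{Re}(1/w)\ge\beta/(2\rho)$. Thus $|f|$ and $|f'|$ are at most $Ce^{-\beta/(2\rho)}$ on the unit disc. By Parseval and Cauchy–Schwarz, the coefficients of $f$ have $\ell^1$ norm at most $\sup|f|+2\sup|f'|$. ∎

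### B.4 Ladders with Parallel Wires

Now give every wire exactly two links. Call a straight or crossed pair of wires a *unit*. Allow a junction to be in any state $(k,k')$, meaning that it has $k$ straight units and $k'$ crossed units. Each wire has its own middle record, so the graph is simple. The number of records in a ladder is
$$v=2\ell+2\sum_i(k_i+k_i').$$

A unit has at least one reported link with probability $\rho=1-q^4\le4p$. Given the number of such units of each type at each junction, the law of the observed ladder, with isolated records removed, does not depend on the states. It therefore suffices to compare the states after applying $\mathsf T_\rho$.

**A decomposition.** For a signed measure $\mu$ on the nonnegative integers, put $\tilde\mu=(\mu\otimes\delta_0-\delta_0\otimes\mu)/2$. Take $\nu$ from Lemma 6 and let $\varepsilon=\delta_1-\delta_0-\nu$. Then
$$\sigma:=\tfrac12(\delta_{(1,0)}-\delta_{(0,1)})=\tilde\nu+\tilde\varepsilon,$$
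where
$$\|\tilde\nu\|\le1/32,\qquad\|\tilde\varepsilon\|\le2,\qquad\|\mathsf T_\rho\tilde\varepsilon\|\le C_1e^{-\beta/(8p)}.$$

Call a ladder *plain* if each junction has exactly one unit. Let $P_{\rm even}$ and $P_{\rm odd}$ be the uniform laws on plain ladders of each parity. Then
$$\sigma^{\otimes\ell}=\tfrac12(P_{\rm even}-P_{\rm odd}).$$

Expand $(\tilde\nu+\tilde\varepsilon)^{\otimes\ell}$ into $2^\ell$ terms. Let $\Xi$ be the sum of the terms with at least $\ell/2$ factors $\tilde\nu$. Each such term has total mass zero and norm at most $(2/32)^{\ell/2}=4^{-\ell}$. Both $|\tilde\nu|$ and $|\tilde\varepsilon|$ have finite first moments. So weighting a term by $k_i+k_i'$ multiplies this bound by at most a universal constant. Therefore
$$\|\Xi\|\le2^{-\ell},\qquad\int(v+4\ell)\,d|\Xi|\le C\ell2^{-\ell}.\tag{6}$$

Every remaining term has at least $\ell/2$ factors $\tilde\varepsilon$. Choose a universal $p_0\le1/2$ with $4C_1\le e^{\beta/(16p_0)}$. Thinning does not increase norms, so for $p\le p_0$,
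$$\|\mathsf T_\rho(\sigma^{\otimes\ell}-\Xi)\|\le2^\ell\big(C_1e^{-\beta/(8p)}\big)^{\ell/2}\le e^{-\beta\ell/(32p)}.\tag{7}$$

**The priors.** Let $\Xi=\Xi^+-\Xi^-$ be the Jordan decomposition. Both parts have mass $\|\Xi\|/2$, so
$$\Pi_{\rm even}=\frac{P_{\rm even}+2\Xi^-}{1+\|\Xi\|},\qquad\Pi_{\rm odd}=\frac{P_{\rm odd}+2\Xi^+}{1+\|\Xi\|}$$
are probability measures. Their difference is $2(\sigma^{\otimes\ell}-\Xi)/(1+\|\Xi\|)$. By (7), their thinned versions are within total variation distance $e^{-\beta\ell/(32p)}$.

Call a ladder *exceptional* if it is drawn from the $\Xi^\pm$ part of the mixture. By (6), there is a universal integer $\ell_0\ge3$ such that, for $\ell\ge\ell_0$ and under either measure,
$$\mathbb E\big[(v+4\ell)\mathbf 1\{\text{exceptional}\}\big]\le1/64.$$

Take
$$\ell=\ell_0+\lceil(32p/\beta)\log M\rceil,\qquad d=\lfloor M/(5\ell)\rfloor.$$
When $M$ exceeds a universal constant, $d\ge M/(10\ell)$. Draw $d$ independent ladders, all from $\Pi_{\rm even}$ or all from $\Pi_{\rm odd}$, and add isolated records to reach $M$. If the ladders use more than $M$ records, let $G^*$ have no links.

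**Separation.** By Markov's inequality, with probability at least $15/16$ the sum of $v+4\ell$ over exceptional ladders is at most $d/4$. On this event, the ladders use at most $4\ell d+d/4\le M$ records.

The number of entities is $M$ minus the total rank of the ladders. A plain ladder has rank $4\ell-2$ if it is even and $4\ell-1$ if it is odd. The rank of an exceptional ladder differs from either value by at most $v+4\ell$. So, on the event above,
$$n\ge M-d(4\ell-2)-d/4\quad\text{under the even prior},$$
$$n\le M-d(4\ell-1)+d/4\quad\text{under the odd prior}.$$
The gap is $d/2$.

**Indistinguishability.** Since $M$ is fixed, $G'$ is determined up to isomorphism by its part without isolated records. Discarding oversized configurations changes each law by at most $1/16$. The two laws of $G'$ are therefore within distance
$$de^{-\beta\ell/(32p)}+\frac18\le\frac dM+\frac18\le\frac14.$$
By Lemma 5, for $p\le p_0$ and $M$ above a universal constant,
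$$\mathcal R\ge\frac d{16}\ge\frac{cM}{1+p\log M}.\tag{8}$$

### B.5 Proof of Theorem 1(ii)

First let $B=1$, and fix a large universal constant $C_3$. If $qM\le C_3$, the claim follows from (3). If $qM>C_3$ and $p>p_0$, it follows from (5). If $qM>C_3$ and $p\le p_0$, it follows from (8), because then $q\ge1/2$ and $\log M\le2\log(qM)$.

For general $B$, let $M'=\lfloor M/B\rfloor\ge2$. Take $B$ disjoint copies of an arbitrary graph on $M'$ records, and leave the remaining records isolated. For each link of that graph, let its $B$ copies form a batch of rate 1. This defines a member of $\mathcal C(M,p,B)$.

The data are equivalent to one observation from the uniform model on $M'$ records. The number of entities is $B$ times that of the small graph, plus a known constant. The worst-case error is therefore at least
$$cB\,\psi(M',p,1)\ge\frac c2\,\psi(M,p,B).\qquad∎$$
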